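# Under Gradient Noise, Graph-Attention Personalization Learns the Density Decomposition of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph-attention-based training algorithm GATTA, each agent learns aggregation weights for its neighbors. These weights are read as a measure of relevance, and links with small weights are pruned. However, the training loss does not determine them. We ask what they converge to under stochastic gradient descent. For a fixed shared representation, wide strongly convex heads and a fusion parameter near one, we prove that the attention parameters follow a deterministic flow on the time scale $\eta^{-2}$, where $\eta$ is the learning rate. The flow is driven by correlations between the agents' fluctuations. For a common Hessian, it reduces to gradient descent on a convex potential that involves only the graph and the noise levels. If the tasks in each neighborhood form at most two clusters, the weights approach the minimizers of this potential, which are described by the density decomposition of the graph. In particular, an agent eventually ignores every neighbor in a sparser layer, even one with an identical task.

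## I. Introduction

Agents in a decentralized network often hold heterogeneous data, so each needs a personalized model and must decide which neighbors to learn from. Tian *et al.* [1] addressed this problem with graph attention [2]. In their algorithm GATTA, the personalized head of an agent combines a free local parameter with an attention-weighted average of the neighboring heads. They observed that some weights decay during training and interpreted this as a sign of unhelpful neighbors. Their communication-efficient variant CE-GATTA prunes such links.

The free local parameter can compensate for any change of the weights, so every attention pattern attains the optimal loss. This motivates our question: *when the loss has no preference, which weights does training select?*

The analysis in [1] concerns gradient norms and does not address this question. The guarantees for shared representations in [3], [4] concern uncoupled heads. The methods in [5], [6] learn weights from criteria that explicitly involve distances between models. Tu and Sayed [7] designed the relative-variance rule, which weights neighbors by their inverse noise variances when all agents share one task. Recently, Xu *et al.* [8] described the stationary fluctuations of personalized models under fixed weights.

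For a single loss, stochastic gradient descent (SGD) is known to drift along a manifold of minimizers. Building on [9], [10], Li *et al.* [11] characterized this drift over $\eta^{-2}$ steps, and Gu *et al.* [12] extended the analysis to local SGD. We take this time scale from them. Their theorems do not cover GATTA: it does not descend a single loss, it uses delayed heads, and its ELU activation is not twice differentiable. We instead use Khasminskii's method of freezing the slow variable on time blocks [13], with estimates that are uniform in the dimension.

The long-time behavior involves two further lines of work. The relation between quadratic load balancing and dense subgraphs is classical [14]–[17], and our Lemma 3 is a weighted form of it. For linear rewards, softmax gradient methods converge globally with one parameter per action [18], but can stall with general features [19]. Here the costs vary with the other agents' weights, and the features are the neighbors' heads.

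We make three contributions.

- We derive the slow dynamics of the attention parameters for the coupled network, including local steps and ELU activations. The approximation error is $O(F^{-1/2})$ for heads of dimension $F$ with well-spread gradient noise (Theorem 1).
- We identify the limiting potential and prove global convergence of its flow for two-cluster neighborhoods. For arbitrary linearly independent tasks, the edge loads converge to a member of a finite list that does not depend on the tasks (Theorem 2).
- We transfer these conclusions to the stochastic algorithm (Theorem 3). As a consequence, CE-GATTA can prune a neighbor with an identical task and keep an unrelated one.

Section II gives the model, and Section III introduces the two flows. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminary

### A. System Model

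Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge2$ agents, with neighborhoods $\mathcal N_i$ and degrees $d_i$. The shared part of the model is held fixed, as with a pretrained representation. Agent $i$ has a loss $f_i:\mathbb R^F\to\mathbb R$ for its head. We call its minimizer $x_i^*$ the *task* of agent $i$ and write $H_i=\nabla^2f_i(x_i^*)$.

At step $k$, the agent can evaluate a stochastic gradient $\nabla f_i(x)+\xi_i^k(x)$. We write
$$\operatorname{Cov}\xi_i^k(x_i^*)=\chi^2\Sigma_i,\qquad v_i=\operatorname{tr}\Sigma_i\in(0,1],\qquad \omega=\max_i\|\Sigma_i\|.$$
Thus $\chi>0$ is an overall scale, $v_i$ is the relative noise level of agent $i$, and $\omega$ is small when the noise is spread over many directions. Symbols without an agent index denote stacked vectors or block-diagonal matrices. Unmarked norms are Euclidean or operator norms.

### B. The GATTA Algorithm

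Let $\mu\in(0,1)$ be the fusion parameter and $\gamma=1-\mu$. For heads $X=(x_i)$ and attention parameters $\beta_i\in\mathbb R^{2F}$, define
$$\alpha_{ij}(\beta,X)=\frac{\exp\sigma_G(y_{ij})}{\sum_{l\in\mathcal N_i}\exp\sigma_G(y_{il})},\qquad y_{ij}=\beta_i^\top(x_i\|x_j),\qquad j\in\mathcal N_i,$$
$$\Phi_i(\beta,X)=\sigma\Big(\sum_{j\in\mathcal N_i}\alpha_{ij}x_j\Big),\qquad P=\partial_\beta\Phi,\qquad J=\partial_X\Phi .$$
Here $\|$ is concatenation, and $\alpha_{ij}=0$ for $j\notin\mathcal N_i$. Each of $\sigma,\sigma_G$ is either ELU, as in [1], or the identity. ELU equals $y$ for $y\ge0$ and $e^y-1$ for $y<0$.

Let $u^k$ be the free local parameters and $X^k$ the most recently transmitted heads. With $g^k=\nabla f(h^k)$ and $\hat g^k=g^k+\xi^k(h^k)$, one SGD step is
$$h^k=\mu u^k+\gamma\Phi(\beta^k,X^k),\quad u^{k+1}=u^k-\eta\mu\hat g^k,\quad \beta^{k+1}=\beta^k-\eta\gamma P(\beta^k,X^k)^\top\hat g^k. \tag{1}$$
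After every $T$ steps the agents transmit $X^{k+1}=\mu u^{k+1}+\gamma\Phi(\beta^{k+1},X^k)$. Otherwise $X^{k+1}=X^k$. The weights in use are $\alpha^k_{ij}=\alpha_{ij}(\beta^k,X^k)$. CE-GATTA runs the same recursion and removes a link when its weight falls below a threshold.

### C. Density Decomposition

For $S\subseteq\mathcal V$, let
$$w_1(S)=\sum_{i\in S}\frac1{v_i},\qquad w_2(S)=\sum_{\{i,j\}\in\mathcal E,\ i,j\in S}\frac1{v_iv_j}.$$
Start from $S_0=\emptyset$, and let $S_m$ be the largest set $S\supsetneq S_{m-1}$ that maximizes
$$\frac{w_2(S)-w_2(S_{m-1})}{w_1(S)-w_1(S_{m-1})}.$$
The set $S_m\setminus S_{m-1}$ is the $m$-th *layer*, and the maximal ratio is the *density* $\rho_i$ of each agent in it. When all $v_i=1$, this is the decomposition of [16], and $S_1$ is the largest densest subgraph.

## III. Slow Dynamics of the Attention Weights

When the argument $X$ is omitted, it is $X^*$. We write $A(\beta)=(\alpha_{ij}(\beta))$ and $p_{ij}=\nabla_{\beta_i}\alpha_{ij}$.

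### A. The Covariance Flow

Informally, the derivative of $f_i$ with respect to $\alpha_{ij}$ is $\gamma\langle x_j,g_i\rangle$. The free parameter $u_i$ drives the time average of $g_i$ to zero. Hence the part $\langle x_j^*,g_i\rangle$, which reflects the neighbor's task, averages out. What remains is the covariance between $x_j$ and $g_i$.

To describe it, let $M=(I-\gamma A)\otimes I_F$ and define $V$ and $Q$ by
$$MVH+HVM^\top=\mu^2\Sigma,\qquad Q_{ij}(A)=\operatorname{tr}(H_iV_{ij}), \tag{2}$$
where $V_{ij}$ are the $F\times F$ blocks of $V$. With $G_i=I+(\gamma/\mu)^2P_i^\top P_i$, the *covariance flow* is
$$\dot\beta_i=\mathcal U_i(\beta):=-\gamma\,G_i(\beta)^{-1}\sum_{j\in\mathcal N_i}Q_{ij}(A(\beta))\,p_{ij}(\beta). \tag{3}$$
Each agent therefore treats $Q_{ij}$ as the cost of attending to $j$. The tasks do not appear in (2).

### B. The Congestion Flow

Define the *load* of an edge and a convex potential by
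$$c_{ij}(A)=v_j\alpha_{ij}+v_i\alpha_{ji},\qquad \Psi(A)=\frac12\sum_{\{i,j\}\in\mathcal E}\frac{c_{ij}(A)^2}{v_iv_j}.$$
The first term of the load is the noise that $i$ imports from $j$. The second is the noise of $i$ that returns through $j$. Since $\partial\Psi/\partial\alpha_{ij}=c_{ij}/v_i$, the *congestion flow*
$$\dot\beta_i=\mathcal U_i^0(\beta):=-\sum_{j\in\mathcal N_i}c_{ij}\,p_{ij}=-v_i\nabla_{\beta_i}\Psi(A(\beta)) \tag{4}$$
descends $\Psi$.

## IV. Theoretical Results

**Assumption 1** (Losses). Each $f_i$ is $\lambda$-strongly convex and $L$-smooth, with a Lipschitz Hessian.

**Assumption 2** (Gradient Noise). The random functions $\xi_i^k(\cdot)$ are independent over $i$ and $k$, identically distributed over $k$, and have mean zero. Both $\|\xi_i^k(x_i^*)\|$ and their Lipschitz constants are bounded almost surely.

**Assumption 3** (Scale). The initialization is deterministic, and $\|X^*\|,\|X^0\|,\|u^0\|,\|\beta^0\|\le R$.

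For example, consider least squares with bounded features of common second moment $H_0$, where $\lambda I\preceq H_0\preceq LI$, and independent bounded label noise. Then $H_i=H_0$ and $\omega\le L/(\lambda F)$. The level $v_i$ is proportional to the label variance divided by the batch size.

We measure the fitting error by $e^k=X^k-X^*$ and $s^k=\mu u^k+\gamma\Phi(\beta^k)-X^*$. Note that $\|s^0\|\le R_1:=(2+\sqrt N)R$. Fix $B>R$ and a horizon $\bar t$, and set
$$\tau=\min\{k:\|\beta^k\|>B\text{ or }\|s^k\|>R_1+1\},\quad k_0=\lceil\eta^{-5/4}\rceil,\quad k_1=\lfloor \bar t/(\chi\eta)^2\rfloor,\quad \nu=\chi\sqrt\eta .$$
On $\Omega=\{\|\beta\|\le B+1,\ \|X-X^*\|\le2R_1+4\}$, the norms of $P$ and $J$ are at most some $\Lambda\ge\sqrt N$ depending only on $N,R,B$.

**Assumption 4** (Fusion Parameter). $\gamma\Lambda\le\lambda/(10L)$.

Constants in $O(\cdot)$ depend only on $N,\lambda,L,R,B,\mu,\bar t$. In particular, they do not depend on $F,\chi,\omega$ or $T$. Constants in $O_*(\cdot)$ may depend on the whole instance, but not on $\eta$ or $k$. The learning rate is sufficiently small throughout.

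For a variable $Y$ belonging to step $k$, $\|Y\|_{L^p}$ denotes the $L^p$ norm of $Y\mathbf 1\{k\le\tau\}$. We also use
$$\Theta=\mu^2I+\gamma^2PP^\top,\qquad E=\Theta H(I-\gamma J)^{-1},\qquad E_0=\mu^2HM^{-1},$$
all evaluated at $(\beta,X^*)$.

**Lemma 1.** Under Assumptions 1–4, $(\beta^k,X^k)\in\Omega$ for $k\le\tau$, and the following hold.

(i) For $k\ge k_0$, we have $\|h^k-X^k\|=O_*(\eta)$ on $\{k\le\tau\}$. Moreover, $s^k,e^k,g^k$ are $O(\nu)$ in $L^2$ and $O_*(\sqrt\eta)$ in $L^4$.

(ii) As $\eta\to0$, $\max_{k\le k_0\wedge\tau}\|s^k\|\le R_1+1$ with probability tending to one, and $\max_{k_0\le k\le k_1\wedge\tau}(\|s^k\|+\|e^k\|)\to0$ in probability.

(iii) $\limsup_{\eta\to0}\mathbb E\max_{k\le k_0\wedge\tau}\|\beta^k-\beta^0\|\le3\gamma\Lambda LR_1/\lambda$.

(iv) For $\|\beta\|\le B+1$, both $z^\top Ez$ and $z^\top E_0z$ are at least $0.7\lambda\|z\|^2$. The bound for $E_0$ holds for every row-stochastic $A$.

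The next lemma shows that the nonlinearities act on few directions. Define the seminorm
$$[z]^2=\sum_{i,j}\big(\langle x_j^*,z_i\rangle^2+\|x_j^*\odot z_i\|^2\big),$$
where $\odot$ is the entrywise product. Its matrix has trace at most $2NR^2$. Let $\mathcal B_\beta(e,z)_i=\sum_j\langle e_j,z_i\rangle p_{ij}(\beta)$.

**Lemma 2.** Under Assumptions 1–4, the following hold.

(i) Let $(\beta,X),(\beta',X^*)\in\Omega$, $e=X-X^*$ and $\delta=\|\beta-\beta'\|+\|e\|$. Then
$$\|P(\beta,X)^\top z\|=O([z]+\|e\|\|z\|),$$
$$\|P(\beta,X)^\top z-P(\beta')^\top z-\mathcal B_{\beta'}(e,z)\|=O(\delta[z]+\delta\|e\|\|z\|).$$

(ii) Equation (2) has a unique solution, and $\mathcal U$ is bounded and Lipschitz with $O(1)$ constants.

(iii) For $\|\beta\|\le B+1$, let $Y(t)=(I-\gamma J)^{-1}e^{-tE}\Theta$ and $\tilde V=\int_0^\infty Y\Sigma Y^\top dt$. Then $\|\tilde V-V\|_{\rm tr}=O(\sqrt\omega)$ in trace norm.

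**Lemma 3.** Every minimizer of $\Psi$ over the row-stochastic matrices supported on $\mathcal G$ satisfies, on every edge,
$$c_{ij}=c_{ij}^*:=\frac1{\min(\rho_i,\rho_j)},\qquad\text{and}\qquad \alpha_{ij}=0\ \text{ if }\rho_j<\rho_i .$$

**Lemma 4.** Under Assumptions 1–4, if all $H_i$ are equal, then $\|\mathcal U-\frac{\gamma^2}{4}\mathcal U^0\|\le C\gamma^3$, where $C$ depends only on $N$ and $R$.

The lemmas are proved in Appendix A. The first theorem allows arbitrary tasks and different Hessians.

**Theorem 1.** Under Assumptions 1–4, let $\bar\beta$ solve (3) with $\bar\beta(0)=\beta^{k_0}$. Then
$$\limsup_{\eta\to0}\ \mathbb E\max_{k_0\le k\le k_1\wedge\tau}\big\|\beta^k-\bar\beta\big(\chi^2\eta^2(k-k_0)\big)\big\|=O(\sqrt\omega),$$
where an empty maximum is zero.

See Appendix B for the proof. We next turn to the long-time behavior.

We say that $\mathcal N_i$ has *at most two clusters* if it splits into sets $I_1,I_2$, possibly empty, such that $x_j^*=o+o_a+n_j$ for $j\in I_a$. Here $o,o_1,o_2$ and all the $n_j$ are mutually orthogonal, and $n_j\ne0$. Their lengths are arbitrary, and the representation may depend on $i$. This condition on $\mathcal N_i$ does not restrict the similarity between $x_i^*$ and the neighboring tasks.

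**Theorem 2.** Suppose that the tasks in each neighborhood are linearly independent. Let $A(t)$ be the weights along any solution of (4).

(a) The loads $c(A(t))$ converge to a vector $c^\infty$ in a finite set that depends only on $\mathcal G$ and $v$.

(b) If every neighborhood has at most two clusters, then $c^\infty=c^*$, and $\alpha_{ij}(t)\to0$ whenever $\rho_j<\rho_i$.

(c) There is $\epsilon_0>0$, depending only on $\mathcal G$ and $v$, such that the conclusion of (b) holds without the cluster condition if $\Psi(A(0))<\min\Psi+\epsilon_0$.

See Appendix C for the proof. Our main result concerns the algorithm itself. Let $t_k=\gamma^2\chi^2\eta^2k/4$.

**Theorem 3.** Fix $\mathcal G,v,\lambda,L,R$, the Gram matrix of the tasks, and the initial scores $(\beta_i^0)^\top(x_i^*\|x_j^*)$. Suppose that every neighborhood has at most two clusters. For each $\epsilon>0$ there is $t'>0$ with the following property.

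For every $t''\ge t'$ and every sufficiently small $\gamma>0$, there is $\omega_0>0$ such that, for every instance with these data, Assumptions 1–3, a common Hessian and $\omega\le\omega_0$, and for all sufficiently small $\eta$, with probability at least $1-\epsilon$,
$$\Big|v_j\alpha_{ij}^k+v_i\alpha_{ji}^k-\frac1{\min(\rho_i,\rho_j)}\Big|\le\epsilon,\qquad\text{and}\qquad \alpha_{ij}^k\le\epsilon\ \text{ if }\rho_j<\rho_i,$$
simultaneously for all edges and all $k$ with $t'\le t_k\le t''$.

See Appendix D for the proof.

**Remark 1.** Corollary 1 of [1] prescribes $\eta=m/\sqrt K$ for $K$ rounds. The last step then has $t_k=\gamma^2\chi^2m^2T/4$. For large $m$ and $K\to\infty$, Theorem 3 therefore describes the final weights under that schedule.

**Remark 2.** The initial attention in Theorem 3 is arbitrary, so it may strongly favor similar neighbors. The limiting loads retain none of this preference. Within a layer, however, the loads need not determine how each edge is shared between its two directions. That split may depend on the tasks and the initialization.

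## V. Illustrative Examples

All examples are in the regime of Theorem 3.

**Regular Networks.** Let $\mathcal G$ be $d$-regular and $v_i=1$. There is a single layer, of density $d/2$. Hence $\alpha_{ij}+\alpha_{ji}$ approaches $2/d$ on every edge, whether or not the edge joins two different clusters.

**A Pendant Agent.** Attach one agent to a complete graph on four agents, with $v_i=1$. The densities are $3/2$ on the complete graph and $1$ at the pendant agent. The weight given to the pendant agent vanishes, even if it has the same data distribution as its neighbor.

**Stars.** For a star with center $0$, we have $c_{0j}=v_j\alpha_{0j}+v_0$. Minimizing $\Psi$ equalizes these loads, so the center learns $\alpha_{0j}\propto1/v_j$. This is the inverse-variance weighting of [7], now obtained even when the tasks differ.

**Pruning.** Take a star with two leaves, where $x_1^*=x_0^*$ and $x_2^*\perp x_0^*$ are nonzero. Let $v_1>7v_2$ and $\beta^0=0$. Use the threshold $1/(4d_0)=1/8$ from the CIFAR-10 experiments of [1].

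Along (4), $\alpha_{01}$ tends to $v_2/(v_1+v_2)<1/8$. It never exceeds its initial value $1/2$, because $\Psi$ decreases and is strictly convex in $\alpha_{01}$. CE-GATTA agrees with GATTA until the first removal. By (13) below, with probability close to one it removes the leaf with the identical task and keeps the unrelated one.

## VI. Conclusion

We determined what the attention weights of GATTA learn in a long run with wide heads, small steps and a fusion parameter near one. They respond to correlations in the training fluctuations. With a common Hessian and two-cluster neighborhoods, they recover the noise-weighted density decomposition of the network. A small weight is therefore not by itself evidence of a dissimilar neighbor.

The analysis assumes a fixed shared part, plain SGD and persistent noise, so it does not cover the deep-network experiments of [1]. Whether Theorem 2(b) extends to any number of clusters per neighborhood remains open.

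## Appendix

On $\{k\le\tau\}$, sums up to step $k$ agree with the sums stopped at $\tau$. Martingale inequalities are always applied to the stopped sums. We write $\mathbb E_k$ for expectation given the noise before step $k$.

### A. Proof of the Lemmas

*Proof of Lemma 1.* Let $\theta=\gamma\Lambda\le0.1$, so that $\mu\ge0.9$. Before $\tau$, and while the iterates lie in $\Omega$, each step changes $u,\beta,s$ by $O_*(\eta)$. At a transmission, $\|e^{k+1}\|\le\|s^{k+1}\|+\theta\|e^k\|$. Induction gives $(\beta^k,X^k)\in\Omega$ for $k\le\tau$.

Let $\ell_k=\|h^k-X^k\|$. An ordinary step gives $\ell_{k+1}\le\ell_k+O_*(\eta)$, and a transmission gives $\ell_{k+1}\le\theta(\ell_k+O_*(\eta))$. Hence $\ell_k=O_*(\eta+10^{-k/T})$.

Since $\|h^k-X^*-s^k\|\le\theta\|e^k\|$, we have
$$\|e^k\|\le\tfrac{10}9(\|s^k\|+\ell_k),\qquad \|g^k\|\le\tfrac{10L}9(\|s^k\|+\ell_k), \tag{5}$$
$$\langle s^k,g^k\rangle\ge\lambda\|s^k\|^2-\tfrac\lambda9\|s^k\|(\|s^k\|+\ell_k).$$
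The derivatives of $\Phi$ are Lipschitz on $\Omega$. Therefore (1) gives
$$s^{k+1}=s^k-\eta\Theta^k\hat g^k+O_*(\eta^2),\qquad \Theta^k=\mu^2I+\gamma^2P(\beta^k)P(\beta^k,X^k)^\top. \tag{6}$$
Here $\|\Theta^k-\mu^2I\|\le\theta^2\le\lambda/(100L)$. Since $0.81\cdot\frac89-\frac1{90}>0.7$,
$$\langle s^k,\Theta^kg^k\rangle\ge0.7\lambda\|s^k\|^2-O(\|s^k\|\ell_k).$$
The same calculation for the linear maps, with $\ell_k=0$ and $\gamma\|J\|,\gamma\|A\|\le\theta$, proves (iv).

Next, $\mathbb E_k\|\hat g^k\|^2\le O(\chi^2)+O_*(\|s^k\|^2+\ell_k^2)$, and the increment of $\|s^k\|^2$ is $O_*(\eta\|s^k\|+\eta^2)$. For $k<\tau$, Young's inequality yields
$$\begin{aligned}\mathbb E_k\|s^{k+1}\|^2&\le(1-\lambda\eta)\|s^k\|^2+O(\chi^2\eta^2)+O_*(\eta\ell_k^2+\eta^3),\\ \mathbb E_k\|s^{k+1}\|^4&\le(1-\lambda\eta)\|s^k\|^4+O_*(\eta\ell_k^4+\eta^3).\end{aligned} \tag{7}$$
Unrolling (7) and using (5) proves (i).

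Up to $k_0\wedge\tau$, $\|s^k\|^2$ is at most $R_1^2+o(1)$ plus a martingale of variance $O_*(\eta^2k_0)=o(1)$. Doob's inequality gives the first part of (ii). For $k_0\le k\le k_1$ and a suitable $C_*=O_*(1)$, the process
$$\|s^{k\wedge\tau}\|^4\mathbf 1\{k_0\le\tau\}+C_*\eta^3(k_1-k)$$
is a nonnegative supermartingale with initial mean $O_*(\eta)$. Its maximal inequality and (5) give the second part.

Finally, (7) gives $\|s^k\|_{L^2}\le R_1e^{-\lambda\eta k/2}+O_*(\sqrt\eta)$ for all $k$. By (1) and Doob's inequality, the expectation in (iii) is at most
$$\theta\eta\sum_{k<k_0}\|g^k\|_{L^2}+O_*(\eta\sqrt{k_0})\le\frac{20\,\theta LR_1}{9\lambda}+o(1).\qquad\blacksquare$$

*Proof of Lemma 2.* (i) Let $m_i=\sum_j\alpha_{ij}x_j$ and $D_i=\operatorname{diag}\sigma'(m_i)$. Then
$$(P^\top z)_i=\sum_j\langle D_ix_j,z_i\rangle\,p_{ij}(\beta,X).$$
On $\Omega$, both $m_i$ and $p_{ij}$ are bounded and Lipschitz with $O(1)$ constants. Also, $\sigma'$ is 1-Lipschitz and $\sigma'(0)=1$.

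Split $x_j=x_j^*+e_j$. The first part contributes
$$\langle D_ix_j^*,z_i\rangle=\langle x_j^*,z_i\rangle+\langle\sigma'(m_i)-\mathbf 1,\ x_j^*\odot z_i\rangle .$$
This is $O([z])$, and it differs from its value at $(\beta',X^*)$ by $O(\delta[z])$. For the second part,
$$|\langle(D_i-I)e_j,z_i\rangle|\le\|e\|\,\|m_i\odot z_i\|\le\|e\|([z]+\|e\|\|z\|).$$
Together with $p_{ij}(\beta,X)=p_{ij}(\beta')+O(\delta)$, these estimates prove (i).

(ii) Equation (2) is the Lyapunov equation $E_0S+SE_0^\top=\mu^4\Sigma$ for $S=MVM^\top$. By Lemma 1(iv), its unique solution gives
$$V=\int_0^\infty Y_0\Sigma Y_0^\top dt,\qquad Y_0(t)=\mu^2M^{-1}e^{-tE_0}.$$
By Duhamel's formula, $Y_0(t)$ is bounded and Lipschitz in $A$ with constant $O((1+t)e^{-0.7\lambda t})$. Since $\|\Sigma\|_{\rm tr}\le N$, $Q$ is bounded and Lipschitz with $O(1)$ constants. At $X=X^*$, the same holds globally in $\beta$ for $A$, $p_{ij}$, $P$ and $G^{-1}$.

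(iii) The matrix $P$ has rank at most $N^2$, so $\|\Theta-\mu^2I\|_F=O(1)$. Each block of $J-A\otimes I$ is $\alpha_{ij}(D_i-I)$ plus a matrix of rank at most $N$ and norm $O(1)$. Since $\|D_i-I\|_F\le\|m_i\|\le R$, we obtain $\|J-A\otimes I\|_F=O(1)$.

Duhamel's formula now gives $\|Y(t)-Y_0(t)\|_F=O((1+t)e^{-0.7\lambda t})$. The claim follows from $\|\Sigma\|_F\le\sqrt{N\omega}$ and $\|CC'\|_{\rm tr}\le\|C\|_F\|C'\|_F$. ∎

*Proof of Lemma 3.* Let $\underline c_i=\min_{j\in\mathcal N_i}c_{ij}$. By convexity, $A$ is a minimizer if and only if
$$\alpha_{ij}>0\ \Longrightarrow\ c_{ij}=\underline c_i . \tag{8}$$
Every row has a positive entry, so $\underline c_i>0$. Thus every edge has positive load and is used by at least one endpoint. It follows that $c_{ij}=\max(\underline c_i,\underline c_j)$.

Set $\hat\rho_i=1/\underline c_i$. Then $\alpha_{ij}=0$ whenever $\hat\rho_j<\hat\rho_i$, and it remains to show $\hat\rho=\rho$. Dividing the definition of $c_{ij}$ by $v_iv_jc_{ij}$ and using (8) gives
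$$\frac1{v_iv_j}=\frac{\hat\rho_i\alpha_{ij}}{v_i}+\frac{\hat\rho_j\alpha_{ji}}{v_j}.$$
Let $r$ be a value of $\hat\rho$ and $S'=\{\hat\rho>r\}$. Agents in $S'$ put no weight outside $S'$. Hence, for $S\supsetneq S'$,
$$w_2(S)-w_2(S')=\sum_{i\in S\setminus S'}\frac{\hat\rho_i}{v_i}\sum_{j\in S}\alpha_{ij}\le r\,w_1(S\setminus S').$$
Equality requires $S\subseteq\{\hat\rho\ge r\}$, and it holds for that set. Induction over decreasing $r$ shows that the level sets of $\hat\rho$ are the layers and that $\hat\rho=\rho$. ∎

*Proof of Lemma 4.* Taking block traces in (2) gives
$$2Q=\mu^2\operatorname{diag}(v)+\gamma(AQ+QA^\top).$$
Since $A$ is row-stochastic, $\max|Q_{ij}|\le1/2$. Thus $Q=\frac12\operatorname{diag}(v)+O(\gamma)$ entrywise. Substituting once more gives $Q_{ij}=\frac\gamma4c_{ij}+O(\gamma^2)$ on edges, with absolute constants. Finally, $\|G^{-1}-I\|\le(\gamma/\mu)^2\|P\|^2$, and $P$ and $p_{ij}$ are bounded in terms of $N$ and $R$. ∎

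### B. Proof of Theorem 1

Divide the steps from $k_0$ onward into blocks of length $n=\lceil1/(\eta\sqrt\omega)\rceil$. Consider one block $[a,b]$, and evaluate $P,J,\Theta,E,G,Q,\mathcal B$ at $\beta^a$. Put
$$\delta^k=\|\beta^k-\beta^a\|+\|e^k\|,\qquad \pi_k=e^{-\lambda\eta(k-a)/2}+\sqrt\omega .$$
Sums over $k$ run over $a\le k<b$. Note that $\eta\sum_k\pi_k=O(1)$.

*Step 1: Linearization.* Apply Lemma 1(i) to the drift in (1), and Burkholder's inequality to the noise. This gives
$$\mathbb E\max_{a\le k\le b\wedge\tau}\|\beta^k-\beta^a\|^4=O_*(\eta^2). \tag{9}$$
Thus $\|\delta^k\|_{L^4}=O_*(\sqrt\eta)$. Since $h^k-X^*=s^k+\gamma Je^k+O_*(\delta^k\|e^k\|)$, we have
$$e^k=(I-\gamma J)^{-1}s^k+O_*(\eta),\qquad g^k=He^k+O_*(\eta)\qquad\text{in }L^2.$$
Hence (6) becomes
$$s^{k+1}=(I-\eta E)s^k-\eta\Theta\xi^k(X^*)+r^k+m^k.$$
Here $\|r^k\|_{L^2}=O_*(\eta^2)$, and $m^k=\eta\Theta\xi^k(X^*)-\eta\Theta^k\xi^k(h^k)$ is a martingale difference with $\|m^k\|_{L^2}=O_*(\eta^{3/2})$.

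By Lemma 1(iv), $\|I-\eta E\|\le e^{-\lambda\eta/2}$. The two remainders therefore contribute $O_*(\eta)=o(\nu)$ over the block. Define
$$\tilde e^k=-\eta(I-\gamma J)^{-1}\sum_{l=a}^{k-1}(I-\eta E)^{k-1-l}\Theta\,\xi^l(X^*).$$
Using $\|s^a\|_{L^2}=O(\nu)$, we obtain
$$\|e^k-\tilde e^k\|_{L^2}+\|g^k-H\tilde e^k\|_{L^2}=O(\nu\pi_k). \tag{10}$$

*Step 2: Concentration.* Given the past at step $a$, $\tilde e^k$ is a sum of independent centered vectors of size $O_*(\eta)$. Write its conditional covariance as $\nu^2V^k$. Then $\|V^k\|=O(\omega)$ and $\operatorname{tr}V^k=O(1)$.

Moreover, $V^k$ equals $\int_0^{\eta(k-a)}Y\Sigma Y^\top dt$ up to a discretization error $O_*(\eta)$. Lemma 2(iii) therefore gives $\|V^k-V\|_{\rm tr}=O(\pi_k)$.

Let $z=\sum_lz_l$ be a sum of independent centered vectors, and let $C$ be symmetric. Separating the terms of $z^\top Cz$ with equal and unequal indices gives
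$$\operatorname{Var}(z^\top Cz)\le\|C\|^2\Big(2\|\operatorname{Cov}z\|_F^2+\sum_l\mathbb E\|z_l\|^4\Big).$$
Thus $\langle\tilde e_j^k,H_i\tilde e_i^k\rangle$ has conditional mean $\nu^2\operatorname{tr}(H_iV^k_{ij})$ and conditional variance $O(\nu^4\omega)+O_*(\eta^3)$.

The trace bound on the seminorm also gives $\|[\tilde e^k]\|_{L^2}+\|[H\tilde e^k]\|_{L^2}=O(\nu\sqrt\omega)$. Combining these facts with (10),
$$\|[g^k]\|_{L^2}=O(\nu\pi_k),\qquad \|\langle e_j^k,g_i^k\rangle-\nu^2Q_{ij}\|_{L^1}=O(\nu^2\pi_k). \tag{11}$$

*Step 3: The increment over one block.* By (11) and the first bound of Lemma 2(i), the drift part of $\beta^k-\beta^a$ is $O(\nu)$ in $L^2$. The same bound shows that its noise part is $O(\eta\sqrt n\,\chi\sqrt\omega)=O(\nu)$. Hence $\|\delta^k\|_{L^2}=O(\nu)$ for $a\le k\le b$.

Let $\Xi=\eta\sum_k\hat g^k$ and $\Delta=\chi^2\eta^2n$. The second bound of Lemma 2(i), together with (11), gives
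$$\beta^b-\beta^a=-\gamma P^\top\Xi+\Delta\,G\,\mathcal U(\beta^a)+\zeta_a+O(\nu^2)\quad\text{in }L^1,$$
where
$$\zeta_a=-\eta\gamma\sum_k\big(P(\beta^k,X^k)-P\big)^\top\xi^k(h^k).$$
Indeed, both $\eta\sum_k\delta^k[g^k]$ and the error from replacing $\langle e_j^k,g_i^k\rangle$ by $\nu^2Q_{ij}$ are $O(\nu^2)$ in $L^1$. The cubic terms contribute $O_*(\eta^{3/2})$.

We now use the free parameter to eliminate $\Xi$. Since $u^b-u^a=-\mu\Xi$ exactly,
$$s^b-s^a=-\mu^2\Xi+\gamma P(\beta^b-\beta^a)+O(\|\beta^b-\beta^a\|^2).$$
Solve this for $\Xi$, substitute, and multiply by $G^{-1}$. The increment $s^b-s^a$ then appears with coefficient $W(\beta^a)$, where $W=\gamma\mu^{-2}G^{-1}P^\top$ is bounded and Lipschitz.

By Cauchy–Schwarz, $(W(\beta^b)-W(\beta^a))s^b$ is $O(\nu^2)$ in $L^1$. We conclude that
$$\beta^b-\beta^a=\Delta\,\mathcal U(\beta^a)+W(\beta^b)s^b-W(\beta^a)s^a+G^{-1}\zeta_a+O(\nu^2)\quad\text{in }L^1. \tag{12}$$

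*Step 4: Summation.* There are at most $\bar t\sqrt\omega/\nu^2$ complete blocks before $k_1$. The remainders in (12) therefore have total expected size $O(\sqrt\omega)$.

The terms $G^{-1}\zeta_a$ together form a martingale with $O_*(\eta^{-2})$ single-step increments of $L^2$ norm $O_*(\eta^{3/2})$. By Doob's inequality, its maximum is $O_*(\sqrt\eta)$ in $L^2$.

The terms containing $W$ telescope. The maximum of the resulting boundary terms tends to zero in $L^1$, by Lemma 1(ii) and boundedness.

Up to $k_1\wedge\tau$, the block endpoints thus follow the Euler scheme for (3) with step $\Delta\to0$. The cumulative perturbation has expected maximum $O(\sqrt\omega)+o(1)$. Lemma 2(ii) and the discrete Gronwall inequality prove the claim at the endpoints.

Finally, summing (9) over the $O_*(\eta^{-1})$ blocks shows that the largest displacement inside a block tends to zero in $L^4$. ∎

### C. Proof of Theorem 2

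Let $\bar c_i=\sum_j\alpha_{ij}c_{ij}$, and let $\Gamma_i\succ0$ be the Gram matrix of the vectors $x_i^*\|x_j^*$, $j\in\mathcal N_i$. In terms of the scores, (4) reads
$$\dot y_i=\Gamma_i\phi_i,\qquad \phi_{ij}=\sigma_G'(y_{ij})\,\alpha_{ij}(\bar c_i-c_{ij}).$$
Therefore $\dot\Psi=-\sum_i\phi_i^\top\Gamma_i\phi_i/v_i$, and $\phi$ is square integrable. It is also Lipschitz in time, so $\phi\to0$.

*Part (a).* Take a sequence of times tending to infinity along which $A(t)\to A$ and each score converges in $[-\infty,\infty]$. For ELU, let $\mathcal N_i^-$ be the set of neighbors whose scores tend to $-\infty$. For the identity, let $\mathcal N_i^-=\emptyset$. The limiting weights are equal on $\mathcal N_i^-$.

Outside $\mathcal N_i^-$, the limit $\phi\to0$ gives $\alpha_{ij}(c_{ij}-\bar c_i)=0$. These terms sum to zero over all of $\mathcal N_i$, so they also sum to zero over $\mathcal N_i^-$.

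Consider the affine space of matrices that have unit row sums, vanish where $A$ vanishes, and are constant on $\mathcal N_i^-$ in each row $i$. Its directions have zero row sums and entries $z_{ij}\alpha_{ij}$, with $z_{ij}$ constant on $\mathcal N_i^-$. The derivative of $\Psi$ at $A$ in such a direction is
$$\sum_i\frac1{v_i}\sum_jz_{ij}\alpha_{ij}(c_{ij}-\bar c_i)=0.$$
Hence $A$ minimizes $\Psi$ on this affine space.

Since $\Psi$ is strictly convex in the loads, the affine space determines $c(A)$. There are finitely many such spaces, and their list depends only on $\mathcal G$. The limit set of the bounded continuous curve $c(A(t))$ is therefore finite and connected, so it is a single point. This proves (a).

At each limit point, $\bar c_i$ is either some $c^\infty_{ij}$ or the mean of the $c^\infty_{ij}$ over $\mathcal N_i^-$. By the same reasoning, $\bar c_i$ converges to a limit $\bar c_i^\infty$.

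*Part (c).* Choose $\epsilon_0$ so that no load vector in the finite set has its potential in $(\min\Psi,\min\Psi+\epsilon_0)$. Since $\Psi$ decreases, every limit point is a minimizer, and Lemma 3 applies.

*Part (b).* It suffices to show that $c_{ij}^\infty\ge\bar c_i^\infty$ for all $i$ and $j\in\mathcal N_i$. Every limit point then satisfies (8), and Lemma 3 applies.

Suppose instead that $c^\infty_{ij_0}<\bar c_i^\infty$, with $j_0\in I_1$ without loss of generality. We drop the index $i$. By the cluster condition,
$$\Gamma=\kappa_0\mathbf 1\mathbf 1^\top+\kappa_1\mathbf 1_{I_1}\mathbf 1_{I_1}^\top+\kappa_2\mathbf 1_{I_2}\mathbf 1_{I_2}^\top+\operatorname{diag}(r_j),\qquad \kappa_0,\kappa_1,\kappa_2\ge0,\quad r_j>0.$$
Set $q_j(t)=\int_0^t\phi_j$, $q_{I_a}=\sum_{j\in I_a}q_j$, $q=q_{I_1}+q_{I_2}$ and $U_a=\kappa_0q+\kappa_aq_{I_a}$. Then
$$y_j=y_j(0)+U_a+r_jq_j\qquad(j\in I_a).$$
Let $Z=\sum_j\exp\sigma_G(y_j)$. Since $e^{y-1}\le\sigma_G'(y)\exp\sigma_G(y)\le e^y$,
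$$\frac d{dt}e^{-r_jq_j}=-\psi_j(t)\,(\bar c-c_j)\,\frac{e^{U_a}}Z\qquad(j\in I_a), \tag{$*$}$$
where $\psi_j$ stays between two positive constants.

For $j=j_0$, the factor $\bar c-c_j$ is eventually bounded below by a positive constant, whereas $e^{-r_jq_j}$ stays positive. Thus $\int_0^\infty e^{U_1}/Z<\infty$. By $(*)$, $q_j$ is then bounded below for every $j\in I_1$.

Next,
$$\dot q=\sum_j(\sigma_G'(y_j)-1)\,\alpha_j(\bar c-c_j).$$
Only negative scores contribute, and for these $\alpha_j\le1/Z$. Hence $|\dot q|\le C/Z$ for a constant $C$. Whenever $q\ge0$, the quantity $U_1\ge\kappa_1q_{I_1}$ is bounded below, so $|\dot q|\le C'e^{U_1}/Z$. This bound is integrable, and therefore $q$ is bounded above.

It follows that $q_{I_2}=q-q_{I_1}$ and $U_2-U_1=\kappa_2q_{I_2}-\kappa_1q_{I_1}$ are bounded above. Hence $\int_0^\infty e^{U_2}/Z<\infty$, and $(*)$ bounds $q_j$ below on $I_2$ as well.

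All $q_j$ are now bounded below and their sum is bounded above, so each is bounded. The scores are then bounded, and $e^{U_1}/Z$ is bounded away from zero. This contradicts its integrability. ∎

### D. Proof of Theorem 3

Let $\beta(t)$ solve (4) from $\beta^0$. By Appendix C, its weights $A(t)$ depend only on the fixed data. By Theorem 2(b), choose $t'>0$ such that they satisfy the claimed inequalities with $\epsilon/2$ for all $t\ge t'$.

The field $\mathcal U^0$ is bounded and Lipschitz with constants depending only on $N$ and $R$. Given $t''$, we can therefore choose $B$, independently of $F$ and $\gamma$, such that $\|\beta(t)\|\le B-1$ on $[0,t'']$. Assumption 4 holds for small $\gamma$. Set $\bar t=4t''/\gamma^2$.

By Lemma 4 and Gronwall's inequality,
$$\max_{t\le t''}\|\bar\beta(4t/\gamma^2)-\beta(t)\|\le C\big(\|\beta^{k_0}-\beta^0\|+\gamma\big),$$
where $C$ depends only on $N,R,t''$.

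Fix $\epsilon'\in(0,1)$. First take $\gamma$ small and apply Lemma 1(iii). Then take $\omega_0$ small and apply Theorem 1. Since $t_{k_0}\to0$, Markov's inequality shows that, for all small $\eta$,
$$\Pr\Big(\max_{0\le k\le k_1\wedge\tau}\|\beta^k-\beta(t_k)\|\le\epsilon'\Big)\ge1-\epsilon/2. \tag{13}$$

On this event, $\|\beta^k\|<B$ up to $k_1\wedge\tau$. By Lemma 1(ii), outside a further event of vanishing probability, we also have $\tau>k_1$ and $\|e^k\|\le\epsilon'$ for $k_0\le k\le k_1$.

The weights are Lipschitz on $\Omega$ with a constant $C'$ depending only on $N,R,B$. Hence $|\alpha^k_{ij}-\alpha_{ij}(t_k)|\le2C'\epsilon'$ for these $k$. Choosing $\epsilon'\le\epsilon/(8C')$ completes the proof. ∎
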